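\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{{\rm F}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{A Randomized Duplicate-Insensitive SVD Merge with Nearly Optimal Message Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hierarchical SVD algorithms need each column of a matrix $A\in\R^{D\times N}$ to reach the root exactly once, which confines them to spanning trees with reliable links. This paper removes that restriction. We give a merge rule that tolerates cycles, overlapping blocks, and lost, reordered or repeated messages. It assumes labelled columns, a shared random seed, and data and a communication schedule that do not depend on the seed. With high probability, every node at every time can compute a rank $d$ subspace that is $(1+\eps)$-optimal for the distinct columns that have reached it. The answer does not depend on how they arrived. Messages have $dD/\eps+d^2/\eps^2$ words, up to logarithmic factors.

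For $D\ge 2d$ and small $\eps$, this size is nearly optimal among protocols that work for every schedule. When $D\ge d/\eps$ it matches, up to logarithms, the size that is necessary on a tree. When $D<d/\eps$ we prove that overlapping blocks force $d^2/\eps^{2-o(1)}$ bits, although $D^2$ words suffice on a tree.
\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\R^{D\times N}$, and let $(A)_d$ be its singular value decomposition (SVD) truncated to rank $d$. What data analysis most often needs from the SVD is a matrix $U\in\R^{D\times d}$ with orthonormal columns such that
\begin{align}
\label{eq:goal}
\|A-UU^TA\|_\F^2\le(1+\eps)\,\|A-(A)_d\|_\F^2 .
\end{align}
We study this problem when the columns of $A$ are collected over time by the nodes of a network, and the nodes exchange short summaries of what they know.

Iwen and Ong \cite{IO} proposed merging truncated SVDs of the blocks of $A=[A^1|\cdots|A^M]$ along a tree. For a tree with $q$ levels they bounded the error by $((1+\sqrt2)^{q+1}-1)\|A-(A)_d\|_\F$. Related hierarchies appear in \cite{HLR,VR}. On trees the optimal message size is well understood. Frequent Directions \cite{Lib,GLPW} attains \eqref{eq:goal} on any tree with messages of $O(dD/\eps)$ numbers, and Woodruff \cite{Woo} showed that $\Omega(dD/\eps)$ bits are necessary in high dimension. Linear sketches reach the same leading term and are insensitive to the order of the merges \cite{BWZ}.

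All of these methods add up the contributions of the blocks, as in the identity $AA^T=\sum_iA^i(A^i)^T$. They are therefore correct only if each column is counted once. If neighbors simply merge their summaries on a network with cycles, each column is weighted by the number of routes it has taken. A retransmitted message or a replicated block has the same effect. One extra copy is enough to do harm: the columns $4e_1$ and $5e_2$ have dominant direction $e_2$, but counting the first twice changes it to $e_1$. A spanning tree avoids the problem, at the price that one failed link loses a whole subtree. Iterative methods built on averaging gossip \cite{KM} need no tree, but their number of rounds depends on the mixing time of the network and on a spectral gap.

For counts and sums the standard remedy is an order- and duplicate-insensitive summary \cite{FM,CLKB,NGSA}, which can be flooded through the network without coordination. We know of no published summary of this kind with the guarantee \eqref{eq:goal}. The natural candidate is a sample of columns, because repeated copies in a sample can be recognized. However, the standard guarantee for the SVD of a sample uses about $d/\eps^2$ columns \cite{CMM}, and hence $dD/\eps^2$ words. The recent streaming sketches of \cite{WWXZ}, which preserve all projection costs, have the same leading term. This is $1/\eps$ times the cost of merging on a tree.

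We show that this loss can be avoided, and we nearly determine the true cost. Suppose that columns carry labels, that the nodes share a random seed, and that the data and the schedule of messages are independent of the seed. Theorem~\ref{thm:upper} attains \eqref{eq:goal}, with high probability at all nodes and all times, using messages of
\begin{align}
\label{eq:size}
\widetilde O\left(\frac{dD}{\eps}+\frac{d^2}{\eps^2}\right)
\end{align}
words. Here $\widetilde O$ hides powers of a logarithm in $N$, $1/\eps$, the number of nodes and the inverse failure probability. Neither the error nor the size depends on the number of merges. If each column has at most $s$ nonzero entries, then $D$ can be replaced by $s$. This addresses the loss of sparsity that is left open in the conclusion of \cite{IO}.

For $D\ge2d$ and small $\eps$, both terms of \eqref{eq:size} are essentially necessary for a protocol that must work for every schedule. If $D\ge d/\eps$, the first term dominates and is needed even on a tree. Up to logarithms, then, cycles and duplicates cost nothing in the whole range where Frequent Directions is smaller than the Gram matrix. If $D<d/\eps$ they do have a cost. Theorem~\ref{thm:lower} shows that overlapping blocks force $d^2\eps^{-2}2^{-O(\sqrt{\log(1/\eps)})}$ bits, already for $D=2d$, where a tree needs only $O(d^2)$ words.

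The main idea of the algorithm is to store columns at many resolutions. Ignoring logarithms, we keep $d/\eps$ columns in full. For each dyadic $r$ between $d$ and $d/\eps$, we also keep $(d/\eps)^2/r$ columns compressed to $r$ coordinates. The full columns locate a space that contains a good solution, but they are too few to identify it. The compressed columns identify it through a telescoping estimator, in which the error of each correction is the product of a sampling error and a compression error.

Several ingredients are borrowed. Telescoping estimators are the basis of multilevel Monte Carlo \cite{Hei,Gil}. Coordinating samples through shared random numbers is classical \cite{GT}. Our sampling probabilities combine ridge leverage scores \cite{CMM} with repeated halving \cite{CLMMPS}, and compressed columns are decoded by sketched least squares \cite{Sar}. The lower bound uses tagged columns in the spirit of \cite{Woo}, together with an argument related to reconstruction from noisy marginals \cite{KRSU,LMTU}.

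Section~\ref{sec:approach} describes the model and the algorithm, proves the accuracy and size bounds, and discusses the cost. Section~\ref{sec:lower} proves the lower bounds.

\section{A Duplicate-Insensitive SVD Approach}
\label{sec:approach}

We attach to each set of columns a family of weighted samples that depends only on the set and the seed. A node stores slightly more than these samples, so that it can always form the samples of a union. The analysis then has two separate parts. One shows that merging reproduces the samples, and the other shows that the samples of a fixed set give an accurate answer.

\subsection{Mathematical Preliminaries}

Let $a_1,\dots,a_N$ be the columns of $A$. The index $i$ is the \emph{label} of $a_i$, and every copy of that column carries it. Distinct labels may carry equal vectors. For $X\subseteq\{1,\dots,N\}$, let $A_X$ be the matrix of columns with labels in $X$.

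\begin{definition}
A \emph{schedule} on $M$ nodes is a finite or infinite sequence of events. In each event a node either reads a labelled column, or receives the summary that some node held at an earlier time. The \emph{known set} of a node is initially empty. Reading $a_i$ adds $i$ to it. Receiving a summary adds the set that the sender knew when it held that summary.
\end{definition}

A column may be read by many nodes, and a summary may be delivered late, repeatedly or never. Computation inside a node is exact.

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and nuclear norms. Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order and, for positive semidefinite matrices, padded with zeros. For $B\succeq0$ let
\[
\ell(b,B)=\inf\{t\ge0:\ bb^T\preceq tB\}.
\]
This equals $b^TB^+b$ if $b\in\range(B)$, and $\infty$ otherwise. It is nonincreasing in $B$. We use four standard facts.

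\smallskip
\noindent\textbf{(F1)} \cite[Theorem 4.6.1]{Ver}. Let $S$ be a $p\times D$ \emph{sign matrix}, meaning that its entries are independent and uniform on $\pm p^{-1/2}$. Let $V$ be a fixed matrix with $k$ orthonormal columns. For an absolute constant $c_0$ and any $L>0$, with probability at least $1-2e^{-L}$,
\[
\|V^TS^TSV-I\|\le\max\{\gamma,\gamma^2\},\qquad\gamma^2=c_0(k+L)/p .
\]

\noindent\textbf{(F2)} Let $\omega_i$, $i\le N$, be independent, with $\omega_i=1/\pi_i$ with probability $\pi_i$ and $\omega_i=0$ otherwise. Let the vectors $x_i,y_i$ satisfy $\|x_i\|^2\le\alpha\pi_i$ and $\|y_i\|^2\le\alpha'\pi_i$ whenever $\pi_i<1$. Suppose that $\|\sum x_ix_i^T\|\le\beta$ and $\|\sum y_iy_i^T\|\le\beta'$. Then, with probability at least $1-2Ne^{-L}$,
\[
\Big\|\sum_i(\omega_i-1)x_iy_i^T\Big\|\le\sqrt{2L\max\{\alpha\beta',\alpha'\beta\}}+L\sqrt{\alpha\alpha'} .
\]
This is the matrix Bernstein inequality \cite[Theorem 1.6]{Tro}, applied on the spans of the $x_i$ and of the $y_i$. The summands have norm at most $\sqrt{\alpha\alpha'}$, and the variance parameter is at most $\max\{\alpha\beta',\alpha'\beta\}$.

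\smallskip
\noindent\textbf{(F3)} \cite{CLMMPS}. Given finitely many $b_i\in\R^n$ and $\alpha>0$, there are weights $w_i\in[0,1]$, at most $n/\alpha$ of them different from $1$, such that $B'=\sum w_ib_ib_i^T$ satisfies $\ell(\sqrt{w_i}\,b_i,B')\le\alpha$ for all $i$.

\smallskip
\noindent\textbf{(F4)} Split the ordered eigendecomposition of $Y\succeq0$ into pieces $Y_0,Y_1,\dots$ of $k$ consecutive terms. Then $\|Y_l\|\le\tr(Y_{l-1})/k$ for $l\ge1$.

\smallskip
For $C\succeq0$ and an orthogonal projector $P$ of rank $d$, define the \emph{excess}
\[
\ex_C(P)=\sum_{j\le d}\lambda_j(C)-\tr(CP).
\]
If $C=AA^T$, this is $\|A-PA\|_\F^2-\|A-(A)_d\|_\F^2$. Our first lemma bounds the excess caused by a relative perturbation. It needs no spectral gap. Estimates of this type underlie \cite{CMM}.

\begin{lemma}
\label{lem:perturb}
Let $C\succeq0$ and $\mu>0$ satisfy $\sum_{j=d+1}^{2d}\lambda_j(C)\le d\mu$, and put $K=C+\mu I$. Let $C'$ be symmetric, with $\|K^{-1/2}(C'-C)K^{-1/2}\|\le\eta\le1/4$. If $P'$ projects onto $d$ leading eigenvectors of $C'$, then $\ex_C(P')\le16\eta d\mu$.
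\end{lemma}

\begin{proof}
Let $P$ project onto $d$ leading eigenvectors of $C$. Put $P^\perp=I-P$, $T=P-P'$ and $e=\ex_C(P')=\tr(CT)$. Since $\tr(C'T)\le0$,
\[
e\le\tr((C-C')T)\le\eta\,\|K^{1/2}TK^{1/2}\|_* .
\]
The blocks of $T$ are $P(I-P')P$, $-P^\perp P'P^\perp$, $P(I-P')P^\perp$ and the transpose of the last. After multiplication by $K^{1/2}$ on both sides, the first two have nuclear norms
\[
x=\|K^{1/2}P(I-P')\|_\F^2,\qquad y=\|K^{1/2}P^\perp P'\|_\F^2 .
\]
Because $K$ commutes with $P$ and $\tr T=0$, we have $x-y=\tr(KT)=e$. The $d$ largest eigenvalues of $P^\perp KP^\perp$ sum to at most $2d\mu$, so $y\le2d\mu$. The matrix $K^{1/2}P(I-P')$ has rank at most $d$. Inserting the projector onto its row space and applying Cauchy--Schwarz shows that each off-diagonal block contributes at most $\sqrt{2d\mu x}$. Therefore
\[
\|K^{1/2}TK^{1/2}\|_*\le x+y+2\sqrt{2d\mu x}\le2x+y+2d\mu\le2e+8d\mu .
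\]
Thus $e\le\eta(2e+8d\mu)$, and the claim follows.
\end{proof}

\subsection{A Multiresolution Merge Algorithm}

Let $1\le d\le D$. Decreasing $\eps$ by at most a factor of two, assume that $\eps=2^{-Q}$ with $Q\ge1$. For a failure probability $\delta\in(0,1)$, put
\[
m=d/\eps,\qquad r_q=2^qd,\qquad L=\left\lceil c_3\log\frac{2MN}{\eps\delta}\right\rceil,\qquad J=2L .
\]
Here and below $c_1,c_2,c_3$ are sufficiently large absolute integer constants. In particular $c_1\ge72c_0$ and $Q\le L$. The \emph{seed} consists of the following independent objects:
\begin{itemize}
\item a sign matrix $G$ with $n=c_1dL$ rows, which defines $b_i=Ga_i$;
\item sign matrices $S_q$ with $c_1r_qL$ rows, for $0\le q<Q$;
\item heights $h_i\in\{0,1,\dots\}$ with $\Pr(h_i\ge j)=2^{-j}$;
\item numbers $u_{ij}$ ($0\le j<J$) and $v_{iq}$ ($0\le q\le Q+1$), uniform on $(0,1)$.
\end{itemize}
We also set $S_Q=S_{Q+1}=I_D$.

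Fix a set $X$ of labels. Its \emph{pilot samples} estimate the Gram matrix of the short vectors $b_i$. Put $\widetilde B_J=0$, and for $j=J-1,\dots,0$ define
\begin{align}
\label{eq:pilot}
\pi_{ij}=\mathbf 1_{\{h_i\ge j\}}\min\big\{1,\ c_2L\,\ell(b_i,\widetilde B_{j+1})\big\},\qquad
\widetilde B_j=\sum_{i\in X:\ u_{ij}<\pi_{ij}}\frac{b_ib_i^T}{\pi_{ij}} .
\end{align}
Its \emph{data samples} are defined, for $0\le q\le Q+1$, by
\begin{align}
\label{eq:data}
\rho_{iq}=\min\Big\{1,\ c_2L^3\frac{m^2}{d\,r_q}\,\ell(b_i,\widetilde B_0)\Big\},\qquad
\widetilde C_q=\sum_{i\in X:\ v_{iq}<\rho_{iq}}\frac{a_ia_i^T}{\rho_{iq}} .
\end{align}

A summary has one table for each sample. A record in pilot table $j$ is $(i,b_i)$. A record in data table $q$ is $(i,b_i,S_qa_i,S_{q-1}a_i)$, with the last field omitted if $q=0$. Only tables $Q$ and $Q+1$ hold uncompressed columns.

A record with label in $X$ is \emph{active for $X$} if $u_{ij}<\pi_{ij}$ or $v_{iq}<\rho_{iq}$, according to its table. It is \emph{eligible for $X$} if the same inequality holds with $3\pi_{ij}$ or $3\rho_{iq}$ on the right.

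\begin{algorithm}
\caption{Merging two summaries}
\label{alg:merge}
\begin{algorithmic}[1]
\REQUIRE Two summaries. A newly read column is treated as a summary with one record in every table.
\ENSURE A summary for the union of the two known sets.
\STATE Take the union of each pair of corresponding tables, keeping one record per label.
\STATE Compute $\widetilde B_{J-1},\dots,\widetilde B_0$ by \eqref{eq:pilot}, summing over the records present in each pilot table.
\STATE Delete the pilot records with $u_{ij}\ge3\pi_{ij}$ and the data records with $v_{iq}\ge3\rho_{iq}$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:merge} is applied at every event. When a node wants an answer, it runs Algorithm~\ref{alg:decode}, which leaves the summary unchanged. Ties between eigenvectors are broken by a fixed rule. The matrices $\widetilde C_q$ with $q<Q$ are never formed, because \eqref{eq:telescope} uses only the stored vectors $S_qa_i$ and $S_{q-1}a_i$.

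\begin{algorithm}
\caption{Extracting a partial SVD from a summary}
\label{alg:decode}
\begin{algorithmic}[1]
\REQUIRE The active records of a summary.
\ENSURE $U\in\R^{D\times d}$ with orthonormal columns, and estimates $\sigma_1',\dots,\sigma_d'$ of the singular values.
\STATE Let $\widetilde\lambda_1\ge\dots\ge\widetilde\lambda_D$ be the eigenvalues of $\widetilde C:=\widetilde C_{Q+1}$. Set $\sigma_j':=\widetilde\lambda_j^{1/2}$ for $j\le d$.
\STATE Set $w:=\min\{6m,\ \#\{j\le D:\widetilde\lambda_j\ge\widetilde\lambda_d/4\}\}$. Let $W$ hold $w$ leading orthonormal eigenvectors of $\widetilde C$.
\STATE Let $q_0\ge0$ be the least index with $w\le6r_{q_0}$. Set $R_q:=(S_qW)^+S_q$ for $q_0\le q\le Q$.
\STATE Form
\begin{align}
\label{eq:telescope}
\widehat H:=R_{q_0}\widetilde C_{q_0}R_{q_0}^T+\sum_{q=q_0+1}^{Q}\Big(R_q\widetilde C_qR_q^T-R_{q-1}\widetilde C_qR_{q-1}^T\Big).
\end{align}
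\STATE Set $U:=WV$, where $V$ holds $d$ leading orthonormal eigenvectors of $\widehat H$.
\end{algorithmic}
\end{algorithm}

The \emph{canonical output} of a set $X$ is the result of Algorithm~\ref{alg:decode} on all the records that are active for $X$. It depends only on the seed and on the labelled columns in $X$.

\subsection{Theoretical Justification}

Call an event \emph{likely} if it fails with probability $O(NLe^{-L})$. We begin with the merges. For a set $X$, write $X_j=\{i\in X:h_i\ge j\}$ and $B_j=\sum_{i\in X_j}b_ib_i^T$.

\begin{lemma}
\label{lem:pilot}
For each fixed $X$ it is likely that
\begin{align}
\label{eq:good}
\tfrac12B_j\preceq\widetilde B_j\preceq\tfrac32B_j\qquad(0\le j\le J),
\end{align}
that each pilot table has $O(nL)$ eligible records, and that data table $q$ has $O(L^4m^2/r_q)$ eligible records for every $q$.
\end{lemma}

\begin{proof}
The set $X_J$ is empty except with probability $N2^{-J}\le Ne^{-L}$. This gives \eqref{eq:good} for $j=J$. Suppose that \eqref{eq:good} holds for $j+1$, and condition on $G$, the heights, and the $u_{ij'}$ with $j'>j$. Since $\widetilde B_{j+1}\preceq\frac32B_j$, the vectors $x_i=(B_j^+)^{1/2}b_i$, $i\in X_j$, satisfy
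\[
\|x_i\|^2=\ell(b_i,B_j)\le\frac{3}{2c_2L}\,\pi_{ij}\qquad\text{whenever }\pi_{ij}<1 .
\]
Fact (F2), with $y_i=x_i$ and $\beta=\beta'=1$, gives \eqref{eq:good} for $j$.

For the sizes, condition on $G$ and $X_j$. Apply (F3) to $\{b_i\}_{i\in X_j}$ with $\alpha=1/(100L)$, obtaining $w_i$ and $B'$. The set $X_{j+1}$ contains each element of $X_j$ independently with probability $1/2$. Apply (F2) to the vectors $\sqrt{w_i}\,(B'^+)^{1/2}b_i$. Except with probability $2Ne^{-L}$,
\[
B_{j+1}\succeq\sum_{i\in X_{j+1}}w_ib_ib_i^T\succeq B'/4 .
\]
Together with \eqref{eq:good}, this gives $\widetilde B_{j+1}\succeq B'/8$. Hence
\[
\sum_{i\in X}\pi_{ij}\le100nL+8c_2L\sum_{i:\,w_i=1}\ell(b_i,B')=O(nL).
\]
Also $\sum_{i\in X}\ell(b_i,\widetilde B_0)\le2\sum_{i\in X}\ell(b_i,B_0)\le2n$, so $\sum_{i\in X}\rho_{iq}=O(L^4m^2/r_q)$. The uniform variables of each table are independent of its probabilities. The scalar Chernoff bound therefore bounds the number of eligible records, and a union bound over the $O(L)$ tables completes the proof.
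\end{proof}

The sampling probabilities need not decrease as the known set grows. However, \eqref{eq:good} lets us compare any two nested sets directly. The factor $3$ in Algorithm~\ref{alg:merge} is thus paid once, however many merges lie between them.

\begin{lemma}
\label{lem:canonical}
Suppose that \eqref{eq:good} holds for every known set that occurs in a schedule. Then every summary with known set $X$ contains all the records that are active for $X$, and only records that are eligible for $X$. In particular, it yields the canonical output of $X$.
\end{lemma}

\begin{proof}
We prove a stronger statement by induction on the events. A summary with known set $X$ has only labels in $X$, and it contains every record with label in $X$ that is active for some occurring set $X'\supseteq X$. This is true of an empty summary. It is also true of a newly read column, which has a record in every table.

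Consider a merge with resulting known set $X$. Take a record with label in $X$ that is active for an occurring $X'\supseteq X$. Its label is known to one of the two inputs, so by the induction hypothesis the record is present after line 1. Taking $X'=X$ and inducting downward on $j$, we see that line 2 computes exactly the matrices $\widetilde B_j(X)$ of \eqref{eq:pilot}. Line 3 therefore deletes exactly those present records that are not eligible for $X$. Finally,
\[
\widetilde B_j(X)\preceq\tfrac32B_j(X)\preceq\tfrac32B_j(X')\preceq3\widetilde B_j(X').
\]
Thus $\pi_{ij}(X')\le3\pi_{ij}(X)$ and $\rho_{iq}(X')\le3\rho_{iq}(X)$. The record under consideration is eligible for $X$, and it survives.
\end{proof}

It remains to study the canonical output of one fixed set $X$. Put $C=A_XA_X^T$ and $\lambda_j=\lambda_j(C)$, and fix any $\tau>0$ with $\tau\ge\sum_{j>d}\lambda_j$. Let $\xi=\sqrt{5/c_2}\,/L$. We take $c_2$ large enough that $\xi\le1/(2304L)$. For $r\in[d,m]$ define
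\begin{align}
\label{eq:notation}
\mu=\frac\tau r,\qquad K=C+\mu I,\qquad t_i=a_i^TK^{-1}a_i,\qquad\alpha_q=\frac{\xi^2\,r\,r_q}{L\,m^2} .
\end{align}
Note that $\sum_{i\in X}t_i=\tr(K^{-1}C)\le d+r\le2r$. The next lemma shows that the short vectors $b_i$ suffice to set the sampling probabilities.

\begin{lemma}
\label{lem:scores}
There is a likely event, determined by $G$, the $h_i$ and the $u_{ij}$, on which $t_i\le\alpha_q\rho_{iq}$ for all $r\in[d,m]$, all $q$, and all $i\in X$ with $\rho_{iq}<1$.
\end{lemma}

\begin{proof}
Split $C$ as in (F4) into pieces $C_0,C_1,\dots$ of $d$ terms. Put $C'=C_0+C_1$ and $\nu=\tau/d$. Then $\sum_{l\ge2}\|C_l\|\le\nu$. By (F1), it is likely that $G$ preserves squared norms within a factor $1\pm\frac12$ on each space $\range(C_l)$ and on each space $\range(C')+\R a_i$. There are at most $2N$ such nonzero spaces, each of dimension at most $2d+1$. On this event,
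\[
B_0=GCG^T\preceq\tfrac32\,(GC'G^T+\nu I).
\]
Use the identity $b^T(YY^T+\nu I)^{-1}b=\min_x\{\|x\|^2+\|b-Yx\|^2/\nu\}$, first with $Y=GC'^{1/2}$ and then with $Y=C'^{1/2}$. It gives
\[
\ell(b_i,B_0)\ge\tfrac23\min_x\big\{\|x\|^2+\|G(a_i-C'^{1/2}x)\|^2/\nu\big\}
\ge\tfrac13\,a_i^T(C'+\nu I)^{-1}a_i\ge\frac{d}{3r}\,t_i ,
\]
where the last step uses $C'+\nu I\preceq(r/d)K$. By \eqref{eq:good}, $\ell(b_i,\widetilde B_0)\ge2dt_i/(9r)$. Substituting this into \eqref{eq:data} proves the lemma.
\end{proof}

Apply (F2) to data sample $Q+1$ and the vectors $K^{-1/2}a_i$. Since $r_{Q+1}=2m$, for each fixed $r\in[d,m]$ it is likely that
\begin{align}
\label{eq:top}
\|K^{-1/2}(\widetilde C-C)K^{-1/2}\|\le\eta:=3\xi\sqrt{r/m}.
\end{align}
In the next two lemmas we choose $r=\tau/\mu$, where
\begin{align}
\label{eq:mu}
\mu=\max\big\{\tau/m,\ \min\{\lambda_d,\ \tau/d\}\big\}.
\end{align}
This choice is used only in the analysis. It satisfies
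\begin{align}
\label{eq:mufacts}
d\le r\le m,\qquad\sum_{j=d+1}^{2d}\lambda_j\le d\mu,\qquad\frac rm\,d\mu=\eps\tau .
\end{align}
By Lemma~\ref{lem:perturb} and \eqref{eq:mufacts}, a relative error of order $r/m$ would be enough for \eqref{eq:goal}. The full columns only give its square root. We first show that the square root suffices for choosing the space $\range(W)$.

\begin{lemma}
\label{lem:space}
Assume \eqref{eq:top} for the choice \eqref{eq:mu}. Put $H=W^TCW$, $K_W=H+\mu I$ and $\Pi=I-WW^T$. Let $\kappa$ be the least eigenvalue of $K_W$. Then
\begin{enumerate}
\item[(a)] $d\le w\le6r$;
\item[(b)] $\|\Pi K\Pi\|\le2\kappa$;
\item[(c)] $\sum_{j\le d}\big(\lambda_j-\lambda_j(H)\big)\le48\,\xi\eps\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\eta\le1/50$ and $(1-\eta)K\preceq\widetilde C+\mu I\preceq(1+\eta)K$. In particular $|\widetilde\lambda_j-\lambda_j|\le\eta(\lambda_j+\mu)$. Since $W$ spans a leading eigenspace of $\widetilde C$,
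\[
\|\Pi K\Pi\|\le\frac{\widetilde\lambda_w+\mu}{1-\eta}\le\frac{1+\eta}{1-\eta}\,\kappa .
\]
This proves (b). The inequality $w\ge d$ holds by definition.

If $r=m$, then (a) is immediate. The range of $W$ contains $d$ leading eigenvectors of $\widetilde C$, so Lemma~\ref{lem:perturb} bounds the sum in (c) by $16\eta d\mu=48\xi\eps\tau$.

Now let $r<m$. Then $\mu\le\lambda_d$, and so $|\widetilde\lambda_d-\lambda_d|\le2\eta\lambda_d$. For $j\le w$,
\[
(1+\eta)\lambda_j\ge\widetilde\lambda_d/4-\eta\mu\ge\big((1-2\eta)/4-\eta\big)\mu ,
\]
which gives $\lambda_j\ge\mu/5$. Hence $(w-d)\mu/5\le\tau$ and $w\le d+5r\le6r$. This proves (a).

It also shows that $w<6m$. Therefore the eigenvalues of $\widetilde C$ on $\range(\Pi)$ are below $\widetilde\lambda_d/4\le\lambda_d/2$. Let $f_1,\dots,f_d$ be leading orthonormal eigenvectors of $C$, and write $C-\widetilde C=K^{1/2}EK^{1/2}$ with $\|E\|\le\eta$. From $(\lambda_jI-\widetilde C)\Pi f_j=\Pi(C-\widetilde C)f_j$ we obtain
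\[
\lambda_j\|\Pi f_j\|^2\le\frac{4(\lambda_j+\mu)}{\lambda_j}\,\|\Pi K^{1/2}Ef_j\|^2\le8\,\|\Pi K^{1/2}Ef_j\|^2 .
\]
The matrix $\sum_{j\le d}Ef_jf_j^TE$ has rank at most $d$ and norm at most $\eta^2$. Moreover $\lambda_j(\Pi K\Pi)\le\frac{1+\eta}{1-\eta}(\lambda_{d+j}+\mu)$, because $w\ge d$. Using \eqref{eq:mufacts},
\[
\sum_{j\le d}\lambda_j\|\Pi f_j\|^2\le8\eta^2\sum_{j\le d}\lambda_j(\Pi K\Pi)\le32\eta^2d\mu=288\xi^2\eps\tau\le48\xi\eps\tau .
\]
Finally, $H\succeq\sum_{j\le d}\lambda_jW^Tf_jf_j^TW$. The right side has rank at most $d$ and trace $\sum_{j\le d}\lambda_j(1-\|\Pi f_j\|^2)$. This proves (c).
\end{proof}

The central estimate is that the compressed columns improve the relative error on $\range(W)$ from order $\sqrt{r/m}$ to order $r/m$.

\begin{lemma}
\label{lem:multilevel}
For the choice \eqref{eq:mu}, it is likely that
\[
\|K_W^{-1/2}(\widehat H-H)K_W^{-1/2}\|\le\frac{r}{32\,m} .
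\]
\end{lemma}

\begin{proof}
Condition on $G$, the $h_i$, the $u_{ij}$ and the $v_{i,Q+1}$, and assume the conclusions of Lemmas~\ref{lem:scores} and~\ref{lem:space}. This fixes $W$, $q_0$ and all the $\rho_{iq}$. The matrices $S_q$ and the data samples $0,\dots,Q$ are still independent of one another. By Lemma~\ref{lem:space}(a) and the minimality of $q_0$, we have $r_{q_0}\le2r$. For $i\in X$ and $q_0\le q\le Q$, write
\[
K_W^{-1/2}R_qa_i=y_i+z_{iq},\qquad y_i=K_W^{-1/2}W^Ta_i .
\]
Then $z_{iQ}=0$. Since $W(W^TKW)^{-1}W^T\preceq K^{-1}$,
\begin{align}
\label{eq:y}
\|y_i\|^2\le t_i,\qquad\Big\|\sum_iy_iy_i^T\Big\|\le1 .
\end{align}

\emph{The compression errors.} Let $q_0\le q<Q$, and put $\theta_q=w/(6r_q)$. Then $\theta_q\le\min\{1,r/r_q\}$. Let $\mathcal V$ be a fixed subspace of $\range(\Pi)$ of dimension at most $w$. Apply (F1) to $\range(W)\oplus\mathcal V$. Its parameter satisfies
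\[
\gamma^2\le\frac{c_0(2w+L)}{c_1r_qL}\le\frac{\theta_q}{4}\le\frac14 .
\]
Except with probability $2e^{-L}$, we thus have $W^TS_q^TS_qW\succeq I/2$ and $\|W^TS_q^TS_qx\|\le\gamma\|x\|$ for $x\in\mathcal V$. Consequently
\begin{align}
\label{eq:leak}
R_qW=I,\qquad\|R_qx\|^2\le\theta_q\|x\|^2\quad(x\in\mathcal V).
\end{align}
Split $\Pi C\Pi$ as in (F4) into pieces $Y_l$ of $w$ terms. It is likely that \eqref{eq:leak} holds for all these $q$, for all the lines $\R\Pi a_i$, and for all the spaces $\range(Y_l)$. On this event $z_{iq}=K_W^{-1/2}R_q\Pi a_i$.

Lemma~\ref{lem:space}(b) gives $\|\Pi a_i\|^2\le2\kappa t_i$ and $\|\Pi C\Pi\|\le2\kappa$. Summing the first bound gives $\tr(\Pi C\Pi)\le4\kappa r$. Hence $\sum_l\|Y_l\|\le2\kappa+4\kappa r/w$, and
\begin{align}
\label{eq:z}
\|z_{iq}\|^2\le2\min\Big\{1,\frac r{r_q}\Big\}\,t_i,\qquad
\Big\|\sum_iz_{iq}z_{iq}^T\Big\|\le\theta_q\Big(2+\frac{4r}w\Big)\le\frac{3r}{r_q} .
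\end{align}

\emph{The sampling errors.} Now condition also on matrices $S_q$ that satisfy \eqref{eq:z}. Let $\omega_{iq}$ be the weight of column $i$ in $\widetilde C_q$. If every $\widetilde C_q$ in \eqref{eq:telescope} is replaced by $C$, the sum telescopes to $R_QCR_Q^T=H$. Therefore $K_W^{-1/2}(\widehat H-H)K_W^{-1/2}$ equals
\begin{align*}
&\sum_i(\omega_{iq_0}-1)(y_i+z_{iq_0})(y_i+z_{iq_0})^T\\
&\qquad+\sum_{q=q_0+1}^Q\sum_i(\omega_{iq}-1)\Big[(y_i+z_{iq})(y_i+z_{iq})^T-(y_i+z_{i,q-1})(y_i+z_{i,q-1})^T\Big].
\end{align*}
The products $y_iy_i^T$ cancel at every level except $q_0$. At that level, (F2), Lemma~\ref{lem:scores} and \eqref{eq:y} bound their contribution by
\[
\sqrt{2L\alpha_{q_0}}+L\alpha_{q_0}\le3\xi r/m .
\]
Every other term at level $q$ has the form $\sum_i(\omega_{iq}-1)x_iz_{iq'}^T$ or its transpose. Here $q'\in\{q-1,q\}$, and $x_i$ is $y_i$ or $z_{iq'}$. By \eqref{eq:y} and \eqref{eq:z}, fact (F2) applies with
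\[
\max\{\alpha\beta',\alpha'\beta\}\le12\,\alpha_q\,\frac r{r_q}=\frac{12\xi^2r^2}{Lm^2},\qquad
\sqrt{\alpha\alpha'}\le2\alpha_q\le\frac{2\xi^2r}{Lm} .
\]
The resolution $r_q$ has cancelled from the variance, and each such term has norm at most $6\xi r/m$. There are at most six terms at each level. It is thus likely that the total is at most $36(Q+1)\xi r/m\le r/(32m)$.
\end{proof}

We can now prove the main result.

\begin{thm}
\label{thm:upper}
Let $1\le d\le D$, let $\eps=2^{-Q}$ with $Q\ge1$, and let $0<\delta<1$. Fix $A\in\R^{D\times N}$ with labelled columns and a schedule on $M$ nodes, and draw the shared seed independently of both. With probability at least $1-\delta$, the following hold at every node and every time. Here $X$ is the known set of the node and $\tau_X=\|A_X-(A_X)_d\|_\F^2$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:decode} returns the canonical output of $X$.
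\item[(ii)] This output satisfies
\[
\|A_X-UU^TA_X\|_\F^2\le(1+\eps)\,\tau_X,
\]
and $|(\sigma_j')^2-\sigma_j(A_X)^2|\le\sqrt\eps\,\big(\sigma_j(A_X)^2+\tau_X/d\big)$ for $j\le d$.
\item[(iii)] The summary has
\[
O\Big(\frac{dD}{\eps}\,L^4+\frac{d^2}{\eps^2}\,L^6\Big)
\]
words, where $L=O(\log(2MN/(\eps\delta)))$. If every column has at most $s$ nonzero entries, $D$ may be replaced by $s$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $X$, and suppose first that $\tau_X>0$. Take $\tau=\tau_X$. By interlacing, $\lambda_j(H)\le\lambda_j$, so \eqref{eq:mufacts} lets us apply Lemma~\ref{lem:perturb} to $H$ and $\widehat H$. By Lemma~\ref{lem:multilevel}, it is likely that
\[
\ex_H(VV^T)\le16\cdot\frac r{32m}\cdot d\mu=\frac{\eps\tau}2 .
\]
Lemma~\ref{lem:space}(c) then gives
\[
\ex_C(UU^T)=\sum_{j\le d}\big(\lambda_j-\lambda_j(H)\big)+\ex_H(VV^T)\le\eps\tau .
\]
The bound on the singular values follows from \eqref{eq:top} with $r=d$. If $\tau_X=0$, the same bounds hold for every $\tau>0$, with a failure probability that does not depend on $\tau$. The events that they hold are nested, so we may let $\tau$ decrease to $0$. In both cases it is likely that the canonical output of $X$ satisfies (ii).

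The known set of a node only grows. At most $MN$ nonempty known sets therefore occur, however long the schedule is, and they do not depend on the seed. Except with probability $O(MN^2Le^{-L})\le\delta$, all of them satisfy the conclusions of Lemma~\ref{lem:pilot} and have accurate canonical outputs. Lemma~\ref{lem:canonical} now gives (i) and (ii), and shows that only eligible records are stored.

The pilot tables take $O(J\cdot nL\cdot n)=O(d^2L^4)$ words. Each data table with $q<Q$ has $O(L^4m^2/r_q)$ records of $O(r_qL)$ words, so these tables take $O(m^2L^6)$ words in total. Tables $Q$ and $Q+1$ have $O(mL^4)$ records. Each consists of an input column and $O(mL)$ further words. This proves (iii).
\end{proof}

\begin{remark}
If $A_X$ has rank at most $d$, then (ii) says that $\range(U)$ contains its column space exactly. If the entries of $A$ are integers bounded by $\Gamma$, then after the known scale factors are removed, every stored number is a label or an integer bounded by $D\Gamma$. Words of $O(\log(2ND\Gamma))$ bits then suffice, and transmission introduces no roundoff.
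\end{remark}

\subsection{Communication and Computation Costs}

Suppose that the nodes form a connected graph, and that in each round every node sends its summary to its neighbors. Once all columns have been read, a number of rounds equal to the diameter makes every known set complete. On the event of Theorem~\ref{thm:upper}, all nodes then return the same matrix $U$, and it satisfies \eqref{eq:goal}. If links fail or change independently of the seed, the same holds as soon as every column has had one time-ordered route to every node.

A merge performs no linear algebra in dimension $D$. It factors $O(L)$ matrices of order $n$ and evaluates a quadratic form for each of $\widetilde O(d/\eps^2)$ records. Apart from copying, this takes $\widetilde O(d^3/\eps^2)$ operations. Algorithm~\ref{alg:decode} runs in time polynomial in $D$, $d/\eps$ and $L$, and only at nodes that need the answer.

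\section{Lower Bounds on the Message Size}
\label{sec:lower}

Our lower bounds use only schedules of the following simple form. Several \emph{relays} hold sets of labelled columns, which may overlap. Each relay sends one message of $\mathcal B$ bits, determined by its own columns and a shared seed. A \emph{sink} hears some subset of the relays and also reads columns of its own. It must output a matrix $U$ that satisfies \eqref{eq:goal} for its known set.

Call a protocol \emph{correct} if it succeeds with probability at least $2/3$ for every input and every subset of relays heard. Local memory and computation are unrestricted. The hard inputs have integer entries of magnitude at most $\sqrt D$, and their numbers of columns and relays are polynomial in $D/\eps$. On such inputs, Theorem~\ref{thm:upper} gives a correct protocol with $\mathcal B=\widetilde O(dD/\eps+d^2/\eps^2)$.

We first show how the sink can read an off-diagonal block of the Gram matrix from any nearly optimal projector.

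\begin{lemma}
\label{lem:read}
Let $\Lambda\ge4\beta>0$, and let
\[
C=\begin{pmatrix}(t+\Lambda)I_d&F^T\\F&Y\end{pmatrix}\succeq0,\qquad
\|F\|\le\beta,\qquad Y\preceq(t+\beta)I,\qquad\|(Y-tI)F\|\le\beta^2 .
\]
If $P$ is an orthogonal projector of rank $d$ with lower left block $P_{21}$, then
\[
\|\Lambda P_{21}-F\|_\F\le6\sqrt d\,\beta^2/\Lambda+2\sqrt{\Lambda\ex_C(P)} .
\]
\end{lemma}

\begin{proof}
By interlacing, $\lambda_d(C)\ge t+\Lambda$ and $\lambda_{d+1}(C)\le t+\beta\le t+\Lambda/2$. Let $P_*$ be the projector onto the $d$ leading eigenvectors. Then
\[
\ex_C(P)\ge\big(\lambda_d(C)-\lambda_{d+1}(C)\big)\big(d-\tr(PP_*)\big)\ge\frac\Lambda4\,\|P-P_*\|_\F^2 .
\]
Let $E_1$ and $E_2$ hold the first $d$ and the remaining columns of the identity. Put $Z=E_1+E_2F/\Lambda$. Then
\[
\big(C-(t+\Lambda)I\big)Z=\frac1\Lambda\begin{pmatrix}F^TF\\(Y-tI)F\end{pmatrix},
\]
which has norm at most $2\beta^2/\Lambda$. Hence $\|(I-P_*)Z\|\le4\beta^2/\Lambda^2$. The ranges of $P_*$ and $E_1$ have equal dimension, so
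\[
\|P_*E_2\|=\|(I-P_*)E_1\|\le4\beta^2/\Lambda^2+\beta/\Lambda\le2\beta/\Lambda .
\]
It follows that $Z-P_*E_1=(I-P_*)Z+P_*E_2F/\Lambda$ has norm at most $6\beta^2/\Lambda^2$. This matrix has $d$ columns, so $\|\Lambda(P_*)_{21}-F\|_\F\le6\sqrt d\,\beta^2/\Lambda$. Adding $\Lambda\|P-P_*\|_\F$ proves the lemma.
\end{proof}

In this setting the optimal squared error is at most $\tr Y$. A successful output therefore has $\ex_C(UU^T)\le\eps\tr Y$.

\subsection{A Single Link}

The first bound is essentially Woodruff's \cite{Woo}. We include a short proof for our model and range of parameters.

\begin{lemma}
\label{lem:link}
There are absolute constants $c,\eps_0>0$ such that, for $D\ge2d$ and $\eps\le\eps_0$, every correct protocol has $\mathcal B\ge c\min\{D^2,dD/\eps\}$. One relay suffices for this bound.
\end{lemma}

\begin{proof}
Put $h=\lfloor D/2\rfloor$, $a=\lfloor\sqrt h\rfloor$ and $k=\min\{\lfloor c_4/\eps\rfloor,\lfloor h/d\rfloor\}$, where the small constant $c_4$ is chosen below. For $\eps_0\le c_4$ we have $k\ge1$. The relay holds
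\[
A_0=\begin{pmatrix}aI_{dk}\\ \Xi\end{pmatrix},
\]
padded with zero rows, where $\Xi\in\{\pm1\}^{h\times dk}$ is uniformly random. By (F1), there is $\beta=O(h)$ such that $\|A_0\|^2\le\beta$ with probability at least $0.99$.

Split the first $dk$ coordinates into $k$ groups of size $d$. For a given group, let the sink hold enough copies of its coordinate vectors to raise their diagonal entries in the Gram matrix to $\Lambda=c_5h$. After a permutation of coordinates, Lemma~\ref{lem:read} applies with $t=0$. The nonzero part of $F$ is $a$ times the corresponding $d$ columns of $\Xi$, and $\eps\tr Y\le2c_4dh$.

Choose the integer $c_5$ large and then $c_4$ small. A successful output then determines $F$ with Frobenius error at most $h\sqrt d/100$. Since $a^2\ge h/4$, taking signs recovers all but a fraction $0.0004$ of these entries of $\Xi$. The same message serves for every group. So the entries of $\Xi$ can be guessed from the message and the seed with average error probability below $0.35$. Fano's inequality and the subadditivity of entropy give $\mathcal B\ge(1-H_2(0.35))\,dkh$, where $H_2$ is the binary entropy.
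\end{proof}

\subsection{Overlapping Blocks}

With disjoint blocks, the Gram matrix of a union is the sum of the Gram matrices of its parts. With overlapping blocks, the unions of a few sets can have very many linearly independent Gram matrices. A few messages must then answer many different questions. We exploit this by arranging the data on a grid and giving each relay one slice.

\begin{thm}
\label{thm:lower}
There are absolute constants $c,\eps_0>0$ such that, for $D\ge2d$ and $\eps\le\eps_0$, every correct protocol has
\[
\mathcal B\ge c\,\frac{d^2}{\eps^2}\;2^{-26\sqrt{\log_2(1/\eps)}} .
\]
\end{thm}

\begin{proof}
Put $k=\lceil\sqrt{\log_2(1/\eps)}\,\rceil$. Let $g$ be the largest integer with $g^k\le2^{-19k}\eps^{-2}$, and put $\nu=g^k$ and $T=gk$. For small $\eps_0$ we have $2\le g\le4^k$. Hence
\begin{align}
\label{eq:grid}
T\le8^k,\qquad2^{-20k}\eps^{-2}\le\nu\le2^{-19k}\eps^{-2} .
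\end{align}

\emph{The inputs.} An input is a family $\Xi=(\Xi_z)$ of matrices in $\{\pm1\}^{d\times d}$, indexed by $z\in\{1,\dots,g\}^k$. With $a=\lfloor\sqrt d\rfloor$, the point $z$ carries the block of $d$ columns
\[
A^z=\begin{pmatrix}aI_d\\ \Xi_z\end{pmatrix},
\]
padded with zero rows. There are $T$ relays, indexed by pairs $(l,y)$ with $l\le k$ and $y\le g$. Relay $(l,y)$ holds the blocks with $z_l=y$. Each of the $2^T$ sets of relays covers a set $\Omega$ of grid points. Put
\[
F_\Omega=a\sum_{z\in\Omega}\Xi_z,\qquad H_\Omega=\sum_{z\in\Omega}\big(\Xi_z\Xi_z^T-dI\big).
\]
Call $\Xi$ \emph{regular} if $\|F_\Omega\|\le\beta$ and $\|H_\Omega\|\le\beta$ for all these $\Omega$, where $\beta=c_6Td\sqrt\nu$ and $c_6\ge1$ is a large constant.

For uniformly random $\Xi$, each of these inequalities fails with probability at most $2e^{-T-3}$. For $H_\Omega$ this is (F1) with $p=d|\Omega|$ and $L=T+3$. For $F_\Omega$ it is the norm bound for a matrix with independent centered subgaussian entries \cite[Theorem 4.4.5]{Ver}, which gives $\|F_\Omega\|=O(a\sqrt\nu\,(\sqrt d+\sqrt T))$. Thus at least half of all inputs are regular.

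By Hoeffding's inequality, a Hamming ball of radius $\nu d^2/4$ contains at most a fraction $e^{-\nu d^2/8}$ of all inputs. A greedy choice therefore gives a family $\mathcal X$ of regular inputs with $|\mathcal X|\ge\frac12e^{\nu d^2/8}$, any two of which differ in at least $\nu d^2/4$ entries.

\emph{Some union separates any two inputs.} Let $\Xi\ne\Xi'$ lie in $\mathcal X$, and put $\Delta_z=\Xi_z-\Xi_z'$. Then $\sum_z\|\Delta_z\|_\F^2\ge\nu d^2$. Take independent uniform signs $\chi_{l,y}$, and let the sink hear the relays with $\chi_{l,y}=-1$. Then
\[
\sum_{z\notin\Omega}\Delta_z=\sum_z\Delta_z\prod_{l=1}^k\frac{1+\chi_{l,z_l}}2 .
\]
In this multilinear polynomial, the monomial $\prod_l\chi_{l,z_l}$ has coefficient exactly $2^{-k}\Delta_z$. By Parseval's identity, some $\Omega$ has $\|\sum_{z\notin\Omega}\Delta_z\|_\F\ge2^{-k}d\sqrt\nu$. This sum is the difference between the sum over the whole grid and the sum over $\Omega$. The whole grid is itself covered by a set of relays, and $a\ge\sqrt d/2$. Hence some covered set $\Omega$ satisfies
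\begin{align}
\label{eq:separate}
\|F_\Omega(\Xi)-F_\Omega(\Xi')\|_\F\ge\zeta:=2^{-k-2}d^{3/2}\sqrt\nu .
\end{align}

\emph{The sink can estimate $F_\Omega$.} Put $\Lambda=\lceil2^{k+9}\beta^2/(d\sqrt\nu)\rceil$. Then $\Lambda\ge4\beta$, and $\Lambda=O(2^{7k}d\sqrt\nu)$ by \eqref{eq:grid}. When the sink hears a set of relays covering $\Omega$, put $t=d|\Omega|$. Give the sink copies of $e_1,\dots,e_d$, with new labels, so that the upper left block of the Gram matrix becomes $(t+\Lambda)I_d$. These columns do not depend on $\Xi$.

For regular $\Xi$, Lemma~\ref{lem:read} applies with $Y=\diag(tI+H_\Omega,0)$, and with $F$ equal to $F_\Omega$ padded by zero rows. Here $\tr Y\le d^2\nu$. A successful output therefore estimates $F_\Omega$ with Frobenius error at most
\[
6\sqrt d\,\beta^2/\Lambda+2\sqrt{\Lambda\eps d^2\nu}\le\zeta/8 .
\]
Indeed, the first term is at most $\zeta/16$ by the choice of $\Lambda$. The square of the second term, divided by $\zeta^2$, is $O(2^{9k}\eps\sqrt\nu)=O(2^{-k/2})$. This is below $1/256$ for small $\eps_0$.

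\emph{Counting.} Run the protocol with $R$ independent seeds, and record all the relay messages. This takes $RT\mathcal B$ bits. From the messages and the seeds we can simulate the sink on every set of relays, obtaining $R$ estimates for each set. By Hoeffding's inequality and a union bound, there is $R=O(T)$ with the following property. For each $\Xi\in\mathcal X$, with probability at least $1/2$, every set of relays has more than half of its estimates within $\zeta/8$ of $F_\Omega(\Xi)$.

Two majorities intersect, so by \eqref{eq:separate} at most one member of $\mathcal X$ can pass this test. The recorded messages thus identify $\Xi$ with probability at least $1/2$. For some fixed choice of seeds they identify at least half of $\mathcal X$, and so $2^{RT\mathcal B}\ge|\mathcal X|/2$. We conclude from \eqref{eq:grid} that
\[
\mathcal B=\Omega(\nu d^2/T^2)=\Omega\big(2^{-26k}d^2\eps^{-2}\big).\qedhere
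\]
\end{proof}

\begin{coro}
For $D\ge2d$ and sufficiently small $\eps$, every correct protocol needs messages of
\[
\Big(\frac{dD}\eps+\frac{d^2}{\eps^2}\Big)\,2^{-O(\sqrt{\log(1/\eps)})}
\]
bits. If also $D\ge d/\eps$, the last factor can be replaced by an absolute constant.
\end{coro}

\begin{proof}
Use Lemma~\ref{lem:link} if $D\ge d/\eps$, and Theorem~\ref{thm:lower} otherwise.
\end{proof}

\begin{remark}
Randomization is necessary, for the same reason as in counting distinct elements \cite{AMS}. Let $D=2$, $d=1$ and $\eps<1/9$. There are $2^{\Omega(k)}$ sets of $4k$ labels, in a universe of size $O(k)$, whose pairwise unions have at least $6k$ elements. Let a relay hold copies of $e_1$ with one of these label sets. Suppose that a deterministic protocol sends the same message for two sets $X\ne X'$. A sink holding $X$ and $5k$ copies of $e_2$ then cannot distinguish the Gram matrices $\diag(4k,5k)$ and $\diag(|X\cup X'|,5k)$. No unit vector satisfies \eqref{eq:goal} for both. Deterministic messages therefore need $\Omega(N)$ bits.
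\end{remark}

\section{Concluding Remarks}

With labelled columns and a shared seed, partial SVDs can be merged along any schedule that is independent of the seed. The resulting subspace is $(1+\eps)$-optimal with high probability, and it does not depend on the routes that the data took. For $D\ge2d$ and small $\eps$, the message size is optimal up to logarithms when $D\ge d/\eps$. When $D<d/\eps$, our bounds differ by a further factor $2^{O(\sqrt{\log(1/\eps)})}$, which we have not been able to remove.

The results are theoretical. We have not optimized the constants or the powers of $L$, and we report no experiments. The seed is treated as a shared source of independent random variables whose storage is not counted. Finally, the analysis does not cover an adversary who chooses later columns or messages after inspecting the summaries. We do not know what message size is needed in that setting.

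\begin{thebibliography}{99}

\bibitem{AMS} N.~Alon, Y.~Matias, and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. System Sci.}, 58:137--147, 1999.

\bibitem{BWZ} C.~Boutsidis, D.~P. Woodruff, and P.~Zhong. Optimal principal component analysis in distributed and streaming models. In \emph{STOC}, 2016. arXiv:1504.06729.

\bibitem{CLMMPS} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem{CMM} M.~B. Cohen, C.~Musco, and C.~Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In \emph{SODA}, 2017. arXiv:1511.07263.

\bibitem{CLKB} J.~Considine, F.~Li, G.~Kollios, and J.~Byers. Approximate aggregation techniques for sensor databases. In \emph{ICDE}, 2004.

\bibitem{FM} P.~Flajolet and G.~N. Martin. Probabilistic counting algorithms for data base applications. \emph{J. Comput. System Sci.}, 31:182--209, 1985.

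\bibitem{GLPW} M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. \emph{SIAM J. Comput.}, 45:1762--1792, 2016.

\bibitem{GT} P.~B. Gibbons and S.~Tirthapura. Estimating simple functions on the union of data streams. In \emph{SPAA}, 2001.

\bibitem{Gil} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56:607--617, 2008.

\bibitem{Hei} S.~Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, Springer, 2001.

\bibitem{HLR} C.~Himpe, T.~Leibner, and S.~Rave. Hierarchical approximate proper orthogonal decomposition. \emph{SIAM J. Sci. Comput.}, 40:A3267--A3292, 2018.

\bibitem{IO} M.~A. Iwen and B.~W. Ong. A distributed and incremental SVD algorithm for agglomerative data analysis on large networks. \emph{SIAM J. Matrix Anal. Appl.}, 37:1699--1718, 2016. arXiv:1601.07010.

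\bibitem{KRSU} S.~P. Kasiviswanathan, M.~Rudelson, A.~Smith, and J.~Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. In \emph{STOC}, 2010.

\bibitem{KM} D.~Kempe and F.~McSherry. A decentralized algorithm for spectral analysis. \emph{J. Comput. System Sci.}, 74:70--83, 2008.

\bibitem{Lib} E.~Liberty. Simple and deterministic matrix sketching. In \emph{KDD}, 2013.

\bibitem{LMTU} E.~Liberty, M.~Mitzenmacher, J.~Thaler, and J.~Ullman. Space lower bounds for itemset frequency sketches. In \emph{PODS}, 2016.

\bibitem{NGSA} S.~Nath, P.~B. Gibbons, S.~Seshan, and Z.~R. Anderson. Synopsis diffusion for robust aggregation in sensor networks. In \emph{SenSys}, 2004.

\bibitem{Sar} T.~Sarl\'os. Improved approximation algorithms for large matrices via random projections. In \emph{FOCS}, 2006.

\bibitem{Tro} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

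\bibitem{VR} V.~Vasudevan and M.~Ramakrishna. A hierarchical singular value decomposition algorithm for low rank matrices. arXiv:1710.02812, 2017.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WWXZ} L.~Wang, D.~P. Woodruff, S.~Xie, and S.~Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650, 2026.

\bibitem{Woo} D.~P. Woodruff. Low rank approximation lower bounds in row-update streams. In \emph{NIPS}, 2014.

\end{thebibliography}

\end{document}
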